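# Bilevel Learning with Truncated Accelerated Solvers: Convex Regularizers Can Approach the Bayes Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilevel learning of convex regularizers, the inexactness of the lower-level solve is usually treated as an error. We show that it can remove the statistical cost of convexity. Consider any $N$-step first-order solver with fixed coefficients that uses its latest gradient in each query and halves the error on quadratics of condition number $\kappa$. Allow a learned, possibly very large, constant to be added to the initial image. If $\Lambda\ge1$ and $\kappa\ge2000N\log(24N\Lambda)$, then a single convex regularizer makes the solver reproduce, on any given ball, any $\Lambda$-Lipschitz gradient of a convex function. For $\Lambda\ge N$ this condition is sharp up to the constant. For bounded images, linear measurements and Gaussian noise, a logarithmic speed-up over gradient descent therefore makes the optimal bilevel loss equal to the Bayes risk. In denoising, $\mathcal O(\log(1/\varepsilon))$ FISTA iterations come within $\varepsilon\sigma^2$ per pixel of the Bayes risk at noise variance $(1+\varepsilon)\sigma^2$, in every dimension and for every prior with finite variance. For Nesterov's method and bounded images, we also prove a denoising bound with no offset. In contrast, exact solves, tightly certified solves and gradient descent can miss the Bayes risk by an arbitrarily large factor. The results concern the best convex regularizer, and do not show that training finds it.

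## I. Introduction

Let $x^*\in\mathbb R^n$ be a random image with $\mathbb E\|x^*\|^2<\infty$. We observe $y=Ax^*+\sigma\xi$, where $\|A\|\le1$ and $\xi$ is an independent standard Gaussian vector. Variational regularization reconstructs $x^*$ by minimizing

$$h(x)=\tfrac12\|Ax-y\|^2+R(x).\tag{1}$$

Bilevel learning chooses $R$ to minimize the reconstruction error. Convex regularizers are a popular choice because (1) can then be solved reliably [2], [3]. Convexity also has a price. In denoising, the minimizer of (1) is a nonexpansive function of $y$, whereas the posterior mean need not be.

In practice (1) is never solved exactly. Salehi, Mukherjee, Roberts and Ehrhardt [1] distinguish two regimes. Many pipelines run the solver for a fixed number of iterations. Their own method solves (1) to a certified tolerance, and they determine how quickly that tolerance should decrease.

We ask whether these two regimes are approximations of the same learning problem. Let $\tilde x(y)$ be the output of $N$ solver iterations on (1), started at $A^\top y+b\mathbf 1$, where $b\in\mathbb R$ and $\mathbf 1$ is the constant image. The fixed-iteration problem is

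$$f^{\inf}=\inf_{R,\,b}f(R,b),\qquad f(R,b)=\tfrac1n\,\mathbb E\|\tilde x(y)-x^*\|^2.\tag{2}$$

The infimum is over convex regularizers in the smoothness class for which the solver is tuned. The solver's coefficients are not learned, and the same $R$ is used in every iteration. We show that, for accelerated solvers, the value of (2) can be the Bayes risk.

### A. Related work

The posterior mean under Gaussian noise is the proximal map of a penalty that may be nonconvex [4]. Gaps between convex penalties and Bayesian methods in regression are studied in [5], [6]. These results concern exact minimizers.

Training through a truncated solver is well established [7], and convex ridge regularizers were introduced with a fixed number of gradient steps [3]. Effland et al. [8] study the observation that early stopping improves variational reconstructions. Brauer et al. [9] compare unrolling with exact bilevel learning in a quadratic model. Variational networks [10] use different parameters in different steps. Unrolled message passing with layerwise denoisers provably matches its Bayesian counterpart for product priors and random measurements [11]. We know of no earlier result that reaches the Bayes risk for general priors with one convex regularizer and an unmodified solver.

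The closest technical work is that of Attia and Koren [12]. They show that Nesterov's method can amplify perturbations exponentially on a smooth convex function. We borrow their idea of placing curvature near selected iterates. We extend the amplification to a general class of fast solvers, determine its exponent, and use it to compute a prescribed map.

We also use the fixed-step solver model of [13], smooth convex interpolation [14], [15], symmetrization with Markov's inequality as in [16], Chebyshev extrapolation of gradient iterates as in [17], and a transport estimate along the heat flow as in [18].

### B. Contributions

Theorem 1 shows that every solver in our class that is faster than gradient descent by a factor of order $\log(N\Lambda)$ realizes all $\Lambda$-Lipschitz convex gradients, provided the offset $b$ is learned. Theorem 2 shows that the factor $\log\Lambda$ is necessary. Corollaries 1 and 2 turn this into Bayes-optimality for bounded images, and into a denoising bound that is uniform over priors and dimensions. Theorem 3 removes the offset for denoising with Nesterov's method. Proposition 1 shows that exact solves, tightly certified solves and gradient descent cannot achieve these risks.

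## II. Proposed construction

Let $\mathcal F_\Lambda$ denote the convex functions on $\mathbb R^n$ with $\Lambda$-Lipschitz gradient. Fix $\kappa\ge2$. We call a convex $R$ *admissible* if (1) is $1$-strongly convex with $\kappa$-Lipschitz gradient, and we take the infimum in (2) over admissible $R$. These are exactly the functions

$$R(x)=(\kappa-1)G(x)+\tfrac12\big(\|x\|^2-\|Ax\|^2\big),\qquad G\in\mathcal F_1 .$$

With $z=A^\top y$, we have $\nabla h(x)=x-z+(\kappa-1)\nabla G(x)$.

A *fixed-step solver* is given by real coefficients $\alpha_{kj}$. It computes

$$v_0=z+b\mathbf 1,\qquad v_k=v_0-\sum_{j<k}\alpha_{kj}\big(v_j-z+(\kappa-1)\nabla G(v_j)\big),\tag{3}$$

and returns $\tilde x=v_N$. Examples are gradient descent with any prescribed steps, the heavy-ball method, Nesterov's method [19] and FISTA [20].

We compare (3) with an *untied* run, which has no offset and uses a separate $G_j\in\mathcal F_1$ at each step:

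$$u_0=z,\qquad u_k=z-\sum_{j<k}\alpha_{kj}\big(u_j-z+(\kappa-1)\nabla G_j(u_j)\big).\tag{4}$$

If $G_j(u)=t_j\|u\|^2/2$ with $t\in[0,1]^N$, then $u_N=J(t)z$ for a scalar *gain* $J(t)$. Since $u_j$ depends only on $t_0,\dots,t_{j-1}$, induction shows that $J$ is affine in each coordinate. We say that $J$ *crosses* $[0,\Lambda]$ if its range on some axis-parallel segment of $[0,1]^N$ contains $[0,\Lambda]$.

**Algorithm 1: Construction of the regularizer**

*Input:* a solver, a target $\Phi\in\mathcal F_\Lambda$ and a radius $r$.

1. Find a segment on which $J$ crosses $[0,\Lambda]$. Let $k$ be its free coordinate.
2. For $j\ne k$, take the quadratic $G_j$ given by the segment. Choose $G_k$ so that $u_N=\nabla\Phi(z)$.
3. Add to the untied run a large deterministic trajectory, the *carrier*, whose query points are far apart and whose output is zero.
4. Interpolate all resulting gradients, for $\|z\|\le r$, by one $G\in\mathcal F_1$.

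## III. Risk analysis

Proofs not given here are in the supplementary material.

*Notation.* Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. The per-pixel Bayes risk of denoising at noise variance $s$ is

$$\operatorname{mmse}(s)=\tfrac1n\,\mathbb E\big\|x^*-\mathbb E[x^*\mid x^*+\sqrt s\,\xi]\big\|^2 .$$

A solver *realizes* $\mathcal F_\Lambda$ if, for all $\Phi\in\mathcal F_\Lambda$ and $r>0$, there are $G\in\mathcal F_1$ and $b\in\mathbb R$ such that $v_N=\nabla\Phi(z)$ whenever $\|z\|\le r$.

On a quadratic with curvature $\lambda$, the error of $v_k$ is $P_k(\lambda)$ times the initial error, where

$$P_0=1,\qquad P_k(\lambda)=1-\lambda\sum_{j<k}\alpha_{kj}P_j(\lambda).$$

**Assumption 1.** Each query uses the latest gradient: $\alpha_{k,k-1}\neq0$ for $1\le k<N$.

**Assumption 2.** The solver halves the error on quadratics: $|P_N(\lambda)|\le\frac12$ for $\lambda\in[1,\kappa]$.

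Gradient descent with step $1/\kappa$ needs $N=\Theta(\kappa)$ to satisfy Assumption 2. The ratio $\kappa/N$ thus measures the speed-up over gradient descent.

### A. From solver speed to expressivity

**Lemma 1 (Tying).** *Let Assumption 1 hold. For all $G_0,\dots,G_{N-1}\in\mathcal F_1$ and $r>0$, there are $G\in\mathcal F_1$ and $b\in\mathbb R$ such that $v_N=u_N$ whenever $\|z\|\le r$.*

**Lemma 2 (Realization).** *Let Assumption 1 hold, and let $J$ cross $[0,\Lambda]$ with $\Lambda>0$. Then the solver realizes $\mathcal F_\Lambda$, and*

$$f^{\inf}\le\inf_{\Phi\in\mathcal F_\Lambda}\tfrac1n\,\mathbb E\|\nabla\Phi(A^\top y)-x^*\|^2.\tag{5}$$

*Proof strategy.* It remains to show that speed forces a crossing. Without one, a martingale argument bounds the average of $|J|$ over the vertices of the cube. Near the origin, the diagonal of $J$ is then close to a polynomial of degree $\mathcal O(\log(N\Lambda))$. Such a polynomial cannot fall as steeply as Assumption 2 requires.

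**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\Lambda\ge1$, and suppose that*

$$\kappa\ge2000\,N\log(24N\Lambda).\tag{6}$$

*Then the solver realizes $\mathcal F_\Lambda$, and (5) holds.*

For fixed $\Lambda$ and large $\kappa$, condition (6) holds for any method that halves the error in $\mathcal O(\kappa^a)$ steps with $a<1$. This includes methods without momentum, such as gradient descent with silver step sizes [21].

**Theorem 2 (Sharpness).** *If $\sqrt\kappa\le N\le\kappa$, there is a solver satisfying Assumptions 1 and 2 whose output is $18^{\lceil\kappa/N\rceil}$-Lipschitz in $z$, for every admissible $R$ and every $b$.*

This solver cannot realize $\mathcal F_\Lambda$ for any larger $\Lambda$. Hence, when $\Lambda\ge N$, only the constant in (6) can be improved.

### B. Consequences for the Bayes risk

The Lipschitz constant of the posterior mean can grow with $n$. In denoising, this dependence disappears if we compare with a slightly noisier problem.

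**Lemma 3.** *Let $A=I$ and $\Lambda>1$. There is $\Phi\in\mathcal F_\Lambda$, with $\nabla\Phi$ taking values in the closed convex hull of the support of $x^*$, such that*

$$\tfrac1n\,\mathbb E\|\nabla\Phi(y)-x^*\|^2\le\operatorname{mmse}\big((1+2/\Lambda)\sigma^2\big)+3\sigma^2/\Lambda .$$

**Corollary 1.** *Let Assumptions 1 and 2 and condition (6) hold.*

1. *If $x^*\in[0,1]^n$ and $\Lambda\ge\max\{1,n/(4\sigma^2)\}$, then $f^{\inf}=\frac1n\mathbb E\|x^*-\mathbb E[x^*\mid y]\|^2$ for every $A$ with $\|A\|\le1$.*
2. *If $A=I$ and $\Lambda>1$, then $f^{\inf}\le\operatorname{mmse}((1+2/\Lambda)\sigma^2)+3\sigma^2/\Lambda$.*

*Proof.* For the first part, let

$$\Phi(z)=\sigma^2\log\mathbb E\exp\Big(\frac{\langle z,x^*\rangle-\|Ax^*\|^2/2}{\sigma^2}\Big).$$

Then $\nabla\Phi(A^\top y)=\mathbb E[x^*\mid y]$. The matrix $\sigma^2\nabla^2\Phi(z)$ is the covariance of a distribution on $[0,1]^n$, so its eigenvalues lie in $[0,n/4]$. Thus (5) bounds $f^{\inf}$ by the Bayes risk, and no estimator has smaller risk. The second part follows from (5) and Lemma 3. ∎

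**Corollary 2 (FISTA).** *For $\varepsilon\in(0,\frac12)$ there is $N=\mathcal O(\log(1/\varepsilon))$, depending only on $\varepsilon$, such that denoising with $N$ FISTA steps, $\kappa=N^2/16$ and a learned offset satisfies*

$$f^{\inf}\le\operatorname{mmse}\big((1+\varepsilon)\sigma^2\big)+\varepsilon\sigma^2 .$$

*Proof.* Let $\hat x$ minimize (1). With step $1/\kappa$, FISTA satisfies Assumption 1 and $h(\tilde x)-h(\hat x)\le2\kappa\|v_0-\hat x\|^2/(N+1)^2$ [20, Thm. 4.4]. Strong convexity then gives Assumption 2. With $\Lambda=3/\varepsilon$, condition (6) reads $N\ge32000\log(72N/\varepsilon)$. Apply Corollary 1 and the monotonicity of $\operatorname{mmse}$. ∎

The constants are not optimized. Section IV gives an example with 13 iterations.

### C. The standard initialization

The offset in Theorem 1 is large, and we do not bound it. It cannot be dropped for all solvers, by Proposition 1(iv) below. It can be dropped for Nesterov's method with its usual parameters:

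$$x_0=v_0,\qquad x_{k+1}=v_k-\tfrac1\kappa\nabla h(v_k),\qquad v_{k+1}=x_{k+1}+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(x_{k+1}-x_k).\tag{7}$$

Here the queries are $v_0,\dots,v_{N-1}$ and the output is $\tilde x=x_N$.

**Theorem 3.** *Let $A=I$, $x^*\in[0,1]^n$, $N\ge100$ and $\kappa\ge3000N^4$. There is an admissible $R$ such that (7), started at $y$, satisfies*

$$f(R,0)\le\operatorname{mmse}\big((1+4/N)\sigma^2\big)+C(1+\sigma^2)\Big(\frac1N+\frac{\log N}n\Big).$$

In this construction the carrier lives in one pixel. It moves away from the data, is turned back by the regularizer, and nearly returns by step $N$.

## IV. A worked example: binary images

**Proposition 1.** *Let $A=I$ and $\sigma\le1/10$, and let the pixels of $x^*$ be independent and uniform on $\{0,1\}$. Write $f$ for the per-pixel risk.*

(i) *The Bayes risk is at most $\exp(-1/(8\sigma^2))$.*

(ii) *The exact minimizer of (1) has $f\ge0.49\sigma^2$ for every proper closed convex $R$. So does gradient descent with step $1/\kappa$, for every admissible $R$, every $b$ and every $N$.*

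(iii) *Any output that is always within distance $\delta$ of the exact minimizer has $\sqrt f\ge0.7\sigma-\delta/\sqrt n$.*

(iv) *Method (7) with $b=0$ has $f\ge\sigma^2/4$ for every admissible $R$ whenever $N\ge2\sqrt\kappa\log(10\sqrt{\kappa+1})$.*

Take $\sigma=25/255$, the denoising noise level in [1], and run (7) with $\kappa=10^4$ and $N=13$. Set $t_0=1$, let $t_6$ vary, and set the other $t_j$ to zero. By (12) in Appendix E,

$$J=1-q\Gamma_{12}+q\Gamma_6(\Gamma_6-1)\,t_6,\qquad q=0.9999,\quad\Gamma_i=(i+1)\,0.99^i .$$

The range of $J$ contains $[-10.5,26.3]$. The scalar posterior mean has derivative in $[0,1/(4\sigma^2)]=[0,26.01]$. Lemma 2 therefore applies with $n=1$. Using its regularizer in every pixel gives a convex ridge regularizer with the identity filter and one shared potential. Table I collects the resulting bounds, which are proved rather than measured.

**Table I.** Best PSNR, $-10\log_{10}f$, over convex regularizers for binary images with $\sigma=25/255$.

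| Lower-level solve | Best PSNR |
|---|---|
| Exact minimizer | at most 23.3 dB |
| Gradient descent with step $1/\kappa$, any $N$, learned offset | at most 23.3 dB |
| 13 Nesterov steps, $\kappa=10^4$, learned offset | above 56 dB |

*Interpretation.* For every regularizer that exceeds 56 dB in the last row, running the solver to convergence loses more than 32 dB. So in this example, successful fixed-iteration training *must* produce a model that deteriorates when solved accurately. Part (iv) shows that, without an offset, reaching $f<\sigma^2/4$ also requires $\kappa$ to be at least of order $(N/\log N)^2$. By part (iii), a tight certified tolerance, as used in [1], excludes these models. The choice between the two regimes therefore changes the class of estimators being learned.

## V. Conclusion and Future Work

With a learned offset, every fixed-step solver satisfying Assumptions 1 and 2 and condition (6) can compute any $\Lambda$-Lipschitz convex gradient on a ball, using a single convex regularizer. For large enough $\Lambda$ this gives the Bayes risk on bounded images. Nesterov's method gives a related denoising guarantee from the standard initialization. The same results show that the nonexpansiveness of a convex variational denoiser need not pass to its truncated solver.

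Our theorems do not bound the size of a network representing $R$, and do not show that training finds it. They do not cover solvers with line searches or adaptive restarts, including the one used in [1]. It also remains open whether Theorem 3 holds for FISTA, and whether $N$ can be removed from the logarithm in (6).

# Supplementary material

## Appendix A. Proof of Lemma 1

### 1. Interpolation

For triples $a=(x,g,\varphi)$ and $a'=(x',g',\varphi')$, each consisting of a point, a gradient and a value, put

$$Q(a,a')=\varphi-\varphi'-\langle g',x-x'\rangle-\tfrac12\|g-g'\|^2 .$$

Any two triples of the same function in $\mathcal F_1$ satisfy $Q\ge0$ [19, Thm. 2.1.5]. The converse is known [14], [15]. We include its short proof.

**Lemma 4.** *Suppose that $Q\ge0$ on all ordered pairs of a nonempty family of triples. Then some $G\in\mathcal F_1$ has $\nabla G(x)=g$ for every triple, and $\|\nabla G\|\le\sup\|g\|$ everywhere.*

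*Proof.* Let $\ell_a(w)=\varphi-\frac12\|g\|^2+\langle g,w-x+g\rangle$ and $H=\sup_a\ell_a$. Expanding gives

$$\ell_a(x-g)-\ell_{a'}(x-g)=Q(a,a')\ge0 .$$

So $H$ is proper, closed and convex, with $g\in\partial H(x-g)$. Hence $\operatorname{prox}_H(x)=x-g$. The Moreau envelope $G$ of $H$ lies in $\mathcal F_1$ and has $\nabla G(x)=x-\operatorname{prox}_H(x)=g$. Every gradient of $G$ is a subgradient of $H$, so its norm is at most $\sup\|g\|$. ∎

### 2. Superposition

In (3), each $v_k$ is a linear combination of $v_0$, $z$ and the earlier values of $\nabla G$, with fixed scalar coefficients. A *carrier* is a scalar solution $(s_k)$ of this recursion with $z=0$ and with numbers $\gamma_k$ in place of the gradients. Given further numbers $\varphi_k$, let $\bar Q_{kj}$ be the value of $Q$ on the triples $(s_k,\gamma_k,\varphi_k)$ and $(s_j,\gamma_j,\varphi_j)$.

Fix a unit vector $e$, a scale $D>0$ and a bounded set $U$ of inputs. For $z\in U$ and $0\le k<N$, the untied run gives a triple

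$$a=(u,g,\varphi)=\big(u_k,\nabla G_k(u_k),G_k(u_k)\big).$$

Associate with it the shifted triple

$$a^D=\big(Ds_ke+u,\;\;D\gamma_ke+g,\;\;D^2\varphi_k+D\gamma_k\langle e,u\rangle+\varphi\big).$$

If $a'$ comes from step $j$ and any input in $U$, then expanding in $D$ gives

$$Q(a^D,a'^D)=D^2\bar Q_{kj}+D\Big[(\gamma_k-\gamma_j)\langle e,u-g+g'\rangle-(s_k-s_j)\langle e,g'\rangle\Big]+Q(a,a').\tag{8}$$

For $j=k$ this equals $Q(a,a')$, which is nonnegative because $G_k\in\mathcal F_1$.

Suppose that (8) is also nonnegative for $j\ne k$. Take $G$ from Lemma 4 and start the solver at $z+Ds_0e$. Linearity and induction on $k$ give

$$v_k=Ds_ke+u_k\qquad(0\le k\le N,\ z\in U).\tag{9}$$

### 3. Choice of the carrier

By Assumption 1, $P_k$ has degree $k$ for $k<N$. We can therefore choose $t\in(0,1)$ so that $P_0(\lambda),\dots,P_{N-1}(\lambda)$ are distinct at $\lambda=1+(\kappa-1)t$.

Run the scalar solver with $z=0$ and $\bar G(s)=ts^2/2+\gamma s$. Choose $\gamma$ so that the minimizer is $-P_N(\lambda)$, and start at $s_0=1-P_N(\lambda)$. Then $s_k=P_k(\lambda)-P_N(\lambda)$, so $s_N=0$. With $\gamma_k=\bar G'(s_k)$ and $\varphi_k=\bar G(s_k)$,

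$$\bar Q_{kj}=\tfrac12t(1-t)(s_k-s_j)^2>0\qquad(j\ne k,\ \ j,k<N).$$

Let $U=\{\|z\|\le r\}$ and $e=\mathbf 1/\sqrt n$. The untied triples are bounded on $U$, so (8) is nonnegative once $D$ is large. Now (9) proves the lemma, with $b=Ds_0/\sqrt n$. ∎

## Appendix B. Proofs of Lemma 2 and Theorem 1

### 1. Proof of Lemma 2

Let $k$ be the free coordinate of the crossing segment, and fix $G_j(u)=t_j\|u\|^2/2$ for $j\ne k$. By linearity there are scalars $a,B,c$, independent of $G_k$, such that

$$u_k=az,\qquad u_N=Bz+c\,\nabla G_k(az).$$

On the segment, $J=B+cat_k$. Hence $ca\ne0$, and the map $w\mapsto(w-B)/(ca)$ sends $[0,\Lambda]$ into $[0,1]$. Define

$$G_k(u)=\frac ac\Big(\Phi(u/a)-\frac B2\|u/a\|^2\Big).$$

Its gradient is Lipschitz. Almost everywhere, its Hessian $(\nabla^2\Phi(u/a)-BI)/(ca)$ has eigenvalues in $[0,1]$. Thus $G_k\in\mathcal F_1$ and $u_N=\nabla\Phi(z)$. By Lemma 1, the solver realizes $\mathcal F_\Lambda$.

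By induction in (3), the map $z\mapsto v_N$ has a Lipschitz constant $\Lambda_0$ that depends only on $\kappa$ and the coefficients $\alpha_{kj}$. It agrees with $\nabla\Phi$ on the ball of radius $r$, and in particular at the origin. Therefore

$$\|v_N-\nabla\Phi(z)\|\le(\Lambda_0+\Lambda)\|z\|\,\mathbb 1_{\{\|z\|>r\}} .$$

For $z=A^\top y$, the right side tends to zero in $L^2$ as $r\to\infty$. This proves (5). ∎

### 2. Proof of Theorem 1

By Lemma 2, it suffices to show that $J$ crosses $[0,\Lambda]$. Suppose that it does not.

We use Markov's inequality: on an interval of length $\ell$, a real polynomial $p$ of degree at most $d$ satisfies $\max|p'|\le(2d^2/\ell)\max|p|$.

*Step 1: the diagonal.* Let $F(w)=J(w,\dots,w)$, a polynomial of degree at most $N$. On the diagonal, (4) is the solver applied to a quadratic with curvature $\lambda=1+(\kappa-1)w$ and minimizer $z/\lambda$. Thus

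$$F(w)=\frac1\lambda+\Big(1-\frac1\lambda\Big)P_N(\lambda).$$

With $w_*=1/(\kappa-1)$, Assumption 2 gives

$$F(0)=1,\qquad F(w_*)\le\tfrac34,\qquad |F|\le1\ \text{ on }[0,1].\tag{10}$$

Put $d=\lceil3\log(24N\Lambda)\rceil\le3.32\log(24N\Lambda)$. By (6), $w_*\le1/(600Nd)$.

If $d\ge N$, Markov's inequality on $[0,1]$ gives $\frac14\le2N^2w_*\le\frac1{300}$, which is false. So $d<N$. Set $\rho=d/(16N)$, and note that $w_*\le\rho/2$.

*Step 2: a martingale bound.* Let $t_0,\dots,t_{N-1}$ be independent Bernoulli variables with mean $\rho$, and put

$$X_k=J(t_0,\dots,t_{k-1},\rho,\dots,\rho).$$

This is a martingale, because $J$ is affine in each coordinate. Given the past, the two possible values of $X_{k+1}$ are the values of $J$ at the ends of an axis-parallel segment.

If both values are positive, or both are nonpositive, then the conditional mean of the positive part $X_{k+1}^+$ equals $X_k^+$. Otherwise both values are below $\Lambda$, since there is no crossing. In either case the conditional mean is at most $X_k^++\Lambda$.

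It follows that $\mathbb EX_N^+\le X_0^++N\Lambda$. Since $X_0=F(\rho)$,

$$\mathbb E|J(t)|=2\,\mathbb EX_N^+-X_0\le|F(\rho)|+2N\Lambda\le3N\Lambda .$$

*Step 3: a bound on a complex disc.* Let $|t|$ be the number of ones in $t\in\{0,1\}^N$. Since $J$ is affine in each coordinate,

$$F(w)=\sum_{t\in\{0,1\}^N}J(t)\,w^{|t|}(1-w)^{N-|t|}.$$

For complex $w$ with $|w|\le\rho$, Step 2 gives

$$|F(w)|\le\Big(\frac{1+\rho}{1-\rho}\Big)^N\mathbb E|J(t)|\le3N\Lambda e^{4\rho N}=3N\Lambda e^{d/4}.$$

*Step 4: the contradiction.* Let $F_d$ be the Taylor polynomial of $F$ at zero of degree $d$. By Cauchy's estimates, on $[0,\rho/2]$,

$$|F-F_d|\le3N\Lambda e^{d/4}2^{-d}\le3N\Lambda e^{-d/3}\le\tfrac18 .$$

By (10), $|F_d|\le\frac98$ on this interval, while $F_d(0)=1$ and $F_d(w_*)\le\frac78$. Markov's inequality yields

$$\frac18\le\frac{4d^2}{\rho}\cdot\frac98\,w_*=72\,Nd\,w_*\le\frac{72}{600}<\frac18 .$$

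This contradiction proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Let $x_0,\dots,x_N$ be the iterates of gradient descent with step $1/\kappa$:

$$x_0=z+b\mathbf 1,\qquad x_{k+1}=\tfrac1\kappa z+\big(1-\tfrac1\kappa\big)\big(x_k-\nabla G(x_k)\big).\tag{11}$$

The map $x\mapsto x-\nabla G(x)$ is nonexpansive. By induction, each $x_k$ is nonexpansive in $z$.

Put $d=\lceil\kappa/N\rceil\le N$, $m=\lfloor N/d\rfloor\ge N/(2d)$ and $\omega=(1-1/\kappa)^m\ge\frac14$. With $T_d$ the Chebyshev polynomial, define

$$p(w)=\sum_{i=0}^da_iw^i=\frac{T_d(2w/\omega-1)}{T_d(2/\omega-1)} .$$

The solver returns $\sum_ia_ix_{im}$. Since $\sum_i a_i=p(1)=1$, it has the form (3). It satisfies Assumption 1, and $P_N(\lambda)=p((1-\lambda/\kappa)^m)$.

For $\lambda\in[1,\kappa]$ the argument of $p$ lies in $[0,\omega]$, where the numerator has modulus at most one. Using $T_d(1+s)\ge1+d^2s$ for $s\ge0$, and $1/\omega\ge1+m/\kappa$, we get

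$$T_d(2/\omega-1)\ge1+2d^2m/\kappa\ge1+dN/\kappa\ge2 .$$

So Assumption 2 holds.

All roots of $p$ are positive, so its coefficients alternate in sign. The Lipschitz constant of the output is therefore at most

$$\sum_i|a_i|=|p(-1)|\le T_d(9)\le18^d .\qquad∎$$

## Appendix D. Proof of Lemma 3

Let $p_u$ be the density of $x^*+\sqrt u\,\xi$, and let $\mathcal I(u)=\int\|\nabla\log p_u\|^2p_u$ be its Fisher information. We use the following standard facts. The function $\mathcal I$ is nonincreasing, and for $0<s<t$,

$$n\operatorname{mmse}(s)=ns-s^2\mathcal I(s),\qquad \int p_s\log p_s-\int p_t\log p_t=\frac12\int_s^t\mathcal I(u)\,du,$$

$$W_2(p_s,p_t)\le\frac12\int_s^t\sqrt{\mathcal I(u)}\,du .$$

The identities are those of Brown and de Bruijn; see [22]. The Wasserstein bound is [23, Thm. 8.3.1] applied to the heat flow, whose velocity field is $-\frac12\nabla\log p_u$.

*The estimator.* Put $s=\sigma^2$, $\theta=1/\Lambda$, $\tau=\theta s$ and $\ell=\log p_s$. By Tweedie's formula, the posterior mean is $M(w)=w+s\nabla\ell(w)$. Its Jacobian $S$ is the posterior covariance divided by $s$. In particular, $\nabla^2\ell\succeq-I/s$.

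Since $\tau<s$, the problem

$$\ell_\tau(z)=\min_w\Big\{\ell(w)+\frac{\|z-w\|^2}{2\tau}\Big\}$$

is strongly convex. Its minimizer $w(z)$ solves $z=(1-\theta)w+\theta M(w)$. The map $z\mapsto M(w(z))$ has Jacobian $S((1-\theta)I+\theta S)^{-1}$, which is symmetric with eigenvalues in $[0,\Lambda]$. This map is therefore $\nabla\Phi$ for some $\Phi\in\mathcal F_\Lambda$. Its values are posterior means, so they lie in the stated convex hull.

*An upper bound on $\ell-\ell_\tau$.* Let $V=(z-w(z))/\tau=\nabla\ell(w(z))$. Then $\nabla\Phi(z)=z+s(1-\theta)V$. The bound $\nabla^2\ell\succeq-I/s$ gives

$$\begin{aligned}\ell(z)-\ell_\tau(z)&\le\tau\Big(\langle\nabla\ell(z),V\rangle-\frac{1-\theta}2\|V\|^2\Big)\\&=\frac{\tau}{2(1-\theta)}\Big(\|\nabla\ell(z)\|^2-\frac{\|M(z)-\nabla\Phi(z)\|^2}{s^2}\Big).\end{aligned}$$

*A lower bound on its mean.* Put $t=s+2\tau$ and $K=\int_s^t\mathcal I(u)\,du$. Couple $y\sim p_s$ optimally with $W\sim p_t$. By the Cauchy–Schwarz inequality, $\mathbb E\|y-W\|^2\le\tau K/2$. Nonnegativity of relative entropy gives $\mathbb E\ell(W)\le\int p_t\log p_t$. Using $W$ as a candidate in the definition of $\ell_\tau(y)$, we obtain

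$$\mathbb E[\ell(y)-\ell_\tau(y)]\ge\frac K2-\frac K4\ge\frac\tau2\,\mathcal I(t).$$

*Conclusion.* The two bounds together give

$$\mathbb E\|M(y)-\nabla\Phi(y)\|^2\le s^2\big(\mathcal I(s)-(1-\theta)\mathcal I(t)\big).$$

The error $M(y)-x^*$ is orthogonal to functions of $y$. Hence

$$\begin{aligned}\tfrac1n\mathbb E\|\nabla\Phi(y)-x^*\|^2&\le s-(1-\theta)\frac{s^2}{t^2}\big(t-\operatorname{mmse}(t)\big)\\&\le\operatorname{mmse}(t)+s\Big(1-\frac{1-\theta}{1+2\theta}\Big)\le\operatorname{mmse}(t)+3\theta s .\qquad∎\end{aligned}$$

## Appendix E. Proof of Theorem 3

*Step 1: the solver in closed form.* Let $q=1-1/\kappa$, $\varrho=1-\kappa^{-1/2}$ and $\Gamma_i=(i+1)\varrho^i$. Start (7) at $z$. Write $g_k=\nabla G(v_k)$ and $d_k=v_k-z-g_k$. Then

$$x_{k+1}-z=qd_k,\qquad d_k=2\varrho d_{k-1}-\varrho^2d_{k-2}-g_k,\qquad d_{-1}=d_{-2}=0 .$$

Solving this recursion gives

$$v_k=z-\sum_{j<k}\Gamma_{k-j}\,g_j,\qquad x_N=z-q\sum_{j<N}\Gamma_{N-1-j}\,g_j.\tag{12}$$

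These formulas hold for every $\kappa\ge2$, and also for untied runs. Under the hypothesis $\kappa\ge3000N^4$,

$$0\le i+1-\Gamma_i\le N^2/\sqrt\kappa\le\tfrac1{52}\qquad(0\le i<N).\tag{13}$$

*Step 2: the untied run.* Take $\Phi$ from Lemma 3 with $\Lambda=N/2$, normalized so that $\Phi(0)=0$. Its gradient takes values in $[0,1]^n$. Put

$$m=\Big\lceil\frac{N+12}7\Big\rceil,\qquad a=\frac2{\Gamma_m},\qquad B=qa\Gamma_{N-1}-1,\qquad c=q\Gamma_{N-1-m}.$$

By (13) and $N\ge100$, we have $N/7\le\Gamma_m\le N/5$. It follows that $a\le14/N$ and $0\le B\le13$. Also $c\ge0.8N$. The functions

$$G_0(u)=\frac a2\|u\|^2,\qquad G_m(u)=\frac1c\Big(\Phi(-u)+\frac B2\|u\|^2\Big),\qquad G_k=0\ \ (k\ne0,m)$$

therefore lie in $\mathcal F_1$. By (12), $u_m=-z$. The gradients at steps $0$ and $m$ are $az$ and $-(\nabla\Phi(z)+Bz)/c$, and all others vanish. The output is exactly $\nabla\Phi(z)$.

Let $e$ be the first coordinate vector, and set

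$$w=1+4\sigma\sqrt{\log N},\qquad r=(1+\sigma)\sqrt n+4\sigma\sqrt{\log N},\qquad U=\{\|z\|\le r,\ |z_1|\le w\}.$$

Each $u_k$ is a combination of $z$ and $\nabla\Phi(z)$ with coefficients bounded by $C$. Each gradient is such a combination with coefficients bounded by $C/N$. Moreover $|\Phi(z)|\le\sqrt n\|z\|$. Thus, for $z\in U$, all untied triples satisfy

$$\|u\|\le Cr,\quad|\langle e,u\rangle|\le Cw,\quad\|g\|\le\frac{Cr}N,\quad|\langle e,g\rangle|\le\frac{Cw}N,\quad|\varphi|\le\frac{Cr^2}N.\tag{14}$$

*Step 3: a returning carrier.* Set

$$\gamma_0=-6,\qquad\gamma_{m-1}=\gamma_{m+1}=2,\qquad\gamma_m=3,$$

and $\gamma_k=0$ otherwise. Let $s_k=-\sum_{j<k}\Gamma_{k-j}\gamma_j$, so that $s_0=0$ and $|s_k|\le13N$.

Put $p_k=s_k-\gamma_k$. Since $\sum_k|\gamma_k|=13$, (13) shows that $p_k$ is within $\frac14$ of the value listed below.

| $k$ | $\gamma_k$ | Value of $p_k$ when $\Gamma_i=i+1$ |
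|---|---|---|
| $0$ | $-6$ | $6$ |
| $1\le k\le m-2$ | $0$ | $6(k+1)\in[12,\,6m-6]$ |
| $m-1$ and $m+1$ | $2$ | $6m-2$ |
| $m$ | $3$ | $6m-1$ |
| $m+2\le k\le N-1$ | $0$ | $7m-1-k\in[12,\,6m-3]$ |

Since $12\le7m-N\le18$, we have $0<p_{N-1}<19$.

Let $\psi$ be a convex piecewise linear function with slopes $-6,0,2,3$ and kinks at $9$, $6m-\frac52$ and $6m-\frac32$. Each $p_k$ is at distance at least $\frac14$ from every kink, and $\psi'(p_k)=\gamma_k$. With $\varphi_k=\psi(p_k)+\gamma_k^2/2$,

$$\bar Q_{kj}=\psi(p_k)-\psi(p_j)-\gamma_j(p_k-p_j).$$

This is zero if $\gamma_k=\gamma_j$. Otherwise it is at least $\frac14$, because each kink changes the slope by at least one.

*Step 4: interpolation.* If $j\ne k$ and $\gamma_j=\gamma_k$, then $G_j=G_k=0$, and every term of (8) vanishes. If $\gamma_j\ne\gamma_k$, then by (14) the value of (8) is at least

$$D^2/4-CwD-Cr^2/N .$$

This is nonnegative for $D=C_0(w+r/\sqrt N)$, where $C_0\ge1$ is a sufficiently large absolute constant.

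Lemma 4 now gives $G\in\mathcal F_1$ with $\|\nabla G\|\le CD$. Since $s_0=0$, the solver starts at $z$. By superposition and (12),

$$x_N=\nabla\Phi(z)+qDp_{N-1}\,e\quad(z\in U),\qquad\|x_N-z\|\le CN^2D\quad(z\in\mathbb R^n).$$

*Step 5: the risk.* If $y\in U$, then $x_N$ differs from $\nabla\Phi(y)$ only in the first pixel, and by at most $19D$. Both $\nabla\Phi(y)$ and $x^*$ lie in $[0,1]^n$, and $D\ge1$. Hence

$$\|x_N-x^*\|^2\le\|\nabla\Phi(y)-x^*\|^2+CD^2 .$$

Gaussian concentration gives $\mathbb P(y\notin U)\le3N^{-8}$. On that event,

$$\|x_N-x^*\|^2\le2\sigma^2\|\xi\|^2+CN^4D^2 .$$

By the Cauchy–Schwarz inequality and $\mathbb E\|\xi\|^4\le3n^2$, this event contributes at most $C\sigma^2n/N+CD^2$ to the expected squared error. Finally,

$$D^2\le C(1+\sigma^2)(\log N+n/N).$$

Dividing by $n$ and applying Lemma 3 completes the proof. ∎

## Appendix F. Proof of Proposition 1

(i) Rounding each pixel to the nearer of $0$ and $1$ has risk $\mathbb P(\xi_1>1/(2\sigma))\le\exp(-1/(8\sigma^2))$.

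(ii) Both estimators are nonexpansive in $y$: the first is a proximal map, and the second is (11). Fix a pixel $i$ and condition on all other observed pixels. The estimate of pixel $i$ is then $\phi(y_i)$ for a $1$-Lipschitz function $\phi$. For $0\le\zeta\le5$ we have $2\sigma\zeta\le1$, and so

$$\big(1-\phi(1-\sigma\zeta)\big)+\phi(\sigma\zeta)\ge2\sigma\zeta .$$

Let $\zeta$ be standard Gaussian. By symmetry, the conditional risk is

$$\tfrac12\mathbb E\Big[\big(1-\phi(1-\sigma\zeta)\big)^2+\phi(\sigma\zeta)^2\Big]\ge\sigma^2\,\mathbb E\big[\zeta^2\mathbb 1_{\{0\le\zeta\le5\}}\big]\ge0.49\sigma^2 .$$

(iii) This follows from (ii) and the triangle inequality in $L^2$.

(iv) Let $\hat x$ minimize (1). The standard guarantee for (7) is [19, Sec. 2.2]

$$h(x_N)-h(\hat x)\le\frac{\kappa+1}2\,e^{-N/\sqrt\kappa}\,\|y-\hat x\|^2 .$$

By strong convexity and the assumption on $N$,

$$\|x_N-\hat x\|\le0.1\|y-\hat x\|\le0.1\big(\sigma\|\xi\|+\|\hat x-x^*\|\big).$$

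Part (ii) and the triangle inequality in $L^2$ give $\sqrt f\ge0.9\cdot0.7\sigma-0.1\sigma>\sigma/2$. ∎
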